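\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{teo}{Theorem}[section]
\newtheorem{pro}[teo]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[teo]{Remark}
\newtheorem{exa}[teo]{Example}
\newtheorem{nota}[teo]{Notation}

\def\C{\mathbb{C}}
\def\la{\lambda}
\def\eps{\varepsilon}
\def\cD{\mathcal D}\def\cE{\mathcal E}\def\cF{\mathcal F}\def\cH{\mathcal H}
\def\cI{\mathcal I}\def\cJ{\mathcal J}\def\cK{\mathcal K}\def\cL{\mathcal L}
\def\cM{\mathcal M}\def\cS{\mathcal S}\def\cT{\mathcal T}\def\cU{\mathcal U}
\def\cV{\mathcal V}\def\cW{\mathcal W}\def\cX{\mathcal X}\def\cY{\mathcal Y}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\def\pausa{\medskip\noindent}

\title{Optimal block subspace expansions for non-Hermitian matrices and interior eigenvalues}
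\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\cX$ be a $d$-dimensional invariant subspace of $A\in\C^{n\times n}$ whose (wanted) eigenvalues differ from the remaining (unwanted) ones. Arrieta Zuccalli, Massey and Stojanoff expand a subspace $\cV$ of dimension $r\geq d$ by at most $d$ dimensions per step, minimizing the principal angles to $\cX$ each time. They prove convergence for extreme eigenvalues of Hermitian matrices and ask for bounds in general. We give two answers, both for arbitrary $A$.

First, as long as each step adds $d$ dimensions, the iteration is a block Krylov process for an explicit compression of $A$ of codimension at most $2(r-d)$. If a certain $d\times d$ matrix is also invertible, the angles satisfy a Krylov-type bound on every contour separating the unwanted eigenvalues from the wanted ones, which may be interior. Both conditions hold up to step $t$ for almost every $\cV$, provided there are at least $2(r-d)+td$ distinct unwanted eigenvalues.

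Second, for $r\leq n-2$, the iteration converges from \emph{every} $\cV$ sufficiently close to $\cX$ if and only if the wanted eigenvalues lie outside the numerical range of the compression of $A$ to $\cX^\perp$. In that case each angle decays at a rate given by Faber polynomials, within a radius of convergence that is exact for $d=1$.
\end{abstract}

\noindent MSC subject classification: 65F15, 15A18, 15A60.

\section{Introduction}

Projection methods approximate eigenvectors of a large matrix $A\in\C^{n\times n}$ from a search subspace, which is enlarged by applying $A$ to some of its vectors. When the search subspace is not a Krylov subspace, the result depends on which vectors are used. Ye \cite{Ye} and Jia \cite{Jia} determined the best choice for one target eigenvector, and Arrieta Zuccalli, Massey and Stojanoff \cite{AMS} did so for a target invariant subspace. This paper studies what happens when that choice is made repeatedly.

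\pausa
Let $\cX$ be $A$-invariant with $\dim\cX=d$, and let $\cV$ be a subspace of dimension $r\geq d$. Algorithm 3.1 of \cite{AMS} produces the sequence
\begin{equation}\label{algo}
\cV_0=\cV,\qquad \cS_t=\cV_{t-1}+A(\cV_{t-1}),\qquad \cV_t=\cV_{t-1}+P_{\cS_t}(\cX)\qquad (t\geq1),
\end{equation}
where $P_\cS$ is the orthogonal projection onto $\cS$. Among the subspaces $\cV_{t-1}+A(\cW)$ with $\cW\subset\cV_{t-1}$ and $\dim\cW\leq d$, the subspace $\cV_t$ minimizes all the principal angles $\Theta(\cX,\cdot)$. Suppose that $A$ is Hermitian with eigenvalues $\la_1\geq\dots\geq\la_n$, that $\la_d>\la_{d+1}$, that $\cX$ belongs to the $d$ largest eigenvalues and that $\cX\cap\cV^\perp=\{0\}$. The convergence theorem \cite[Theorem 3.8]{AMS} then gives
\begin{equation}\label{old}
\|\tan\Theta(\cX,\cV_t)\|\leq\Big(\frac{\la_{d+1}-\la_n}{2\la_d-\la_{d+1}-\la_n}\Big)^t\,\|\tan\Theta(\cX,\cV)\|
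\end{equation}
in every unitarily invariant norm. Problem 3.6 of \cite{AMS} asks for conditions on a general triple $(A,\cX,\cV)$ under which the decay of the angles can be bounded explicitly. We know of no earlier bound of this kind for \eqref{algo} when $A$ is not Hermitian or the eigenvalues are interior.

\pausa
Our first answer concerns generic initial subspaces. We show that, as long as every step adds $d$ dimensions, $\cV_t$ is the sum of a fixed subspace and a block Krylov subspace of a compression $B$ of $A$. This compression has codimension $m\leq 2(r-d)$ and is known after the first step (Theorem \ref{teo struct}). Its eigenvalues may be far from those of $A$, so a polynomial that is small on the unwanted spectrum of $A$ need not be useful for $B$. We correct the polynomial with a determinant and obtain
\begin{equation}\label{intro}
\|\sin\Theta(\cX,\cV_t)\|\leq \frac1{2\pi}\int_\Gamma\|(z-A)^{-1}\|_2^{m+1}|dz|\ \cdot\ \max_\Gamma|p|\ \cdot\ \|N^{-1}p(\Lambda)^{-1}\|
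\end{equation}
whenever the inverses exist (Theorem \ref{teo contour}). Here $\Lambda$ represents $A|_\cX$, the contour $\Gamma$ separates the other eigenvalues from those of $\Lambda$, $p$ is any polynomial of degree at most $t$, and $N$ is a $d\times d$ matrix that does not depend on $t$. If $A$ has enough distinct eigenvalues in relation to $r$ and $t$, the hypotheses hold for almost every $\cV$. For Gaussian $\cV$ and fixed $r$, the initial subspace then costs only a factor polynomial in $n$ (Theorem \ref{teo generic}).

\pausa
Our second answer concerns bounds which, like \eqref{old}, involve $\cV$ only through its angles with $\cX$. If the eigenvalues of $\Lambda$ lie outside the numerical range of the compression of $A$ to $\cX^\perp$, we prove such a bound for every $\cV$ within a given radius of $\cX$ (Theorem \ref{teo unif}). It contains \eqref{old} as a special case. The condition is necessary when $r\leq n-2$ and the eigenvalues of $\Lambda$ differ from the others: if it fails, the iteration can stop arbitrarily close to $\cX$ without reaching it (Theorem \ref{teo stall}).

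\pausa
Several of our tools have a history. Contour and pseudospectral bounds for the distance from an invariant subspace to a Krylov subspace are due to Beattie, Embree and Rossi \cite{BER}. Krylov subspaces of projected matrices are the basis of deflation methods \cite{GGLN}. Clearing the poles of a resolvent with a perturbation determinant is a classical device, and Hyv\"onen and Nevanlinna \cite{HN} obtained bounds for Krylov solvers that survive low rank perturbations. Our use of Faber polynomials follows Beckermann's analysis of GMRES \cite{Beck}. The idea of analysing a greedy subspace method through its orthogonality relations appears in convex optimization \cite{DT}. Like \eqref{old}, our results concern the theoretical iteration \eqref{algo}. We do not analyse the computable variants of \cite{AMS,Jia}.

\pausa
Section \ref{sec prelim} fixes notation. The results are stated in Section \ref{sec main} and proved in Section \ref{sec proofs}. Section \ref{sec exa} works out two examples, and Section \ref{sec app} contains the proofs of the technical statements.

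\section{Preliminaries}\label{sec prelim}

\noindent{\bf Notation and terminology}.
We write $\ran T$, $\sigma(T)$, $W(T)$ and $\|T\|_2$ for the range, spectrum, numerical range and operator norm of $T$. An isometry is a matrix with orthonormal columns, and $\oplus$, $\ominus$ are orthogonal. The compression of $A$ to a subspace $\cH$ is $A_\cH=P_\cH A|_\cH$. Block Krylov subspaces are denoted by $\cK_t(T,\cM)=\cM+T(\cM)+\dots+T^t(\cM)$.

An operator is cyclic if it has a cyclic vector. Its restrictions to invariant subspaces and its quotients are then cyclic as well. An operator whose minimal polynomial has degree $\ell$ has cyclic invariant subspaces of every dimension up to $\ell$.

\pausa{\bf Principal angles between subspaces}.
Let $X\in\C^{n\times d}$ be an isometry with range $\cX$, and let $\dim\cS\geq d$. The principal angles $\theta_1(\cX,\cS)\leq\dots\leq\theta_d(\cX,\cS)$ form the diagonal matrix $\Theta(\cX,\cS)$. Their sines are the singular values of $(1-P_\cS)X$. They do not increase when $\cS$ grows, and $\Theta(\cX,\cT)=\Theta(\cX,\cS)$ if $P_\cS(\cX)\subset\cT\subset\cS$ and $\dim\cT\geq d$. Since $\langle s,P_\cS x\rangle=\langle s,x\rangle$ for $s\in\cS$, we have
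\begin{equation}\label{proj}
P_\cS(\cX)=\cS\ominus(\cS\cap\cX^\perp).
\end{equation}
If $X^*E=0$, the tangents of the angles between $\cX$ and $\ran(X+E)$ are the singular values of $E$ (see \cite{ZK}). If $\cX\cap\cS^\perp=\{0\}$, then $P_\cS(\cX)$ has the form $\ran(X+E)$ with $X^*E=0$.

\pausa{\bf Faber polynomials}.
Let $\Omega\subset\C$ be compact and convex, with more than one point. Let $\Phi$ map its exterior conformally onto $\{|w|>1\}$, with $\Phi(\infty)=\infty$. The Faber polynomial $F_t$ is the polynomial part of $\Phi^t$ at infinity, and has degree $t$. For $t\geq1$,
\begin{equation}\label{faber}
\|F_t(C)\|_2\leq2\ \text{ if }W(C)\subset\Omega,\qquad |F_t(z)-\Phi(z)^t|\leq1\ \text{ if }z\notin\Omega .
\end{equation}
The first inequality is due to Beckermann \cite{Beck} and the second to K\"ovari and Pommerenke \cite{KP}. For a segment, both follow from $F_t=\Phi^t+\Phi^{-t}$ after normalizing to $[-1,1]$.

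\section{Main results}\label{sec main}

Section \ref{sec struct} describes the structure of the sequence \eqref{algo}. Sections \ref{sec generic} and \ref{sec unif} contain the two convergence analyses.

\subsection{Krylov structure of the optimal expansions}\label{sec struct}

\begin{nota}\label{nota1} We fix the following data.
\begin{enumerate}
\item A matrix $A\in\C^{n\times n}$ and an invariant subspace $\cX=\ran X$, where $X\in\C^{n\times d}$ is an isometry and $1\leq d<n$. We put $\Lambda=X^*AX$ and $A_\perp=A_{\cX^\perp}$, and call their eigenvalues \emph{wanted} and \emph{unwanted}, respectively. We say that $\cX$ is \emph{simple} if $\sigma(\Lambda)\cap\sigma(A_\perp)=\emptyset$.
\item A subspace $\cV$ of dimension $r\geq d$ with $\cX\cap\cV^\perp=\{0\}$, and the subspaces $\cS_t,\cV_t$ of \eqref{algo}. With $\cS_0=\cV$, we put
\[
\cU=\cV\cap\cX^\perp,\qquad \cM_t=P_{\cS_t}(\cX),\qquad \cY_t=\cM_0+\dots+\cM_t .
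\]
\item The subspace $\cD=\cS_1\ominus\cY_1$, its dimension $m$, and the compression $B=A_{\cD^\perp}$.
\item The subspaces $\cE_0=\cV$ and $\cE_t=\cU\oplus\cK_{t-1}(B,\cY_1)$ for $t\geq1$.
\end{enumerate}
\end{nota}

By \eqref{proj} we have $\cV=\cU\oplus\cM_0$, where $\dim\cM_0=d$, and
\begin{equation}\label{eq D}
\cD=\cS_1\cap\cX^\perp\cap\cM_0^\perp .
\end{equation}
Hence $\cU\subset\cD\subset\cX^\perp$ and $BX=X\Lambda$.

\begin{teo}\label{teo struct}
With Notation \ref{nota1}, the following hold for every $t\geq1$.
\begin{enumerate}
\item $\cE_t$ is an optimal expansion of $\cE_{t-1}$. That is, $\cE_t=\cE_{t-1}+A(\cW)$ for some $\cW\subset\cE_{t-1}$ with $\dim\cW\leq d$, and $\Theta(\cX,\cE_t)=\Theta(\cX,\cE_{t-1}+A(\cE_{t-1}))$. Moreover, $\cK_t(B,\cM_0)\subset\cE_t$.
\item $\cV_t\subset\cE_t$. If $\dim\cV_t=r+td$, then $\cV_t=\cE_t$ and $m\leq2(r-d)$.
\item Let $\cH=\cX+\sum_{j\geq0}\cM_j$. Then $\cV_t=\cU\oplus\cY_t$ and $\cK_t(A_\cH,\cM_0)\subset\cV_t$.
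\end{enumerate}
\end{teo}
\begin{proof} See Section \ref{sec proofs}. \end{proof}

The equality $\dim\cV_t=r+td$ was observed in all the experiments of \cite{AMS}. When a step of \eqref{algo} adds fewer than $d$ dimensions, the optimal expansion need not be unique. The sequence $(\cE_t)$ is one way of choosing among the optimal expansions.

\subsection{Convergence from generic initial subspaces}\label{sec generic}

\begin{nota}\label{nota2} In addition to Notation \ref{nota1}, assume that $\cX$ is simple.
\begin{enumerate}
\item We consider the rational functions
\[
\Delta(z)=\frac{\det(z-B)}{\det(z-A)},\qquad H(z)=\Delta(z)(z-B)^{-1}=\frac{\adj(z-B)}{\det(z-A)} .
\]
\item $Q$ is the sum of the residues of $H$ at the wanted eigenvalues. We put $N=X^*QY\in\C^{d\times d}$, where $Y$ is an isometry with range $\cM_0$.
\item A \emph{separating contour} is a finite union $\Gamma$ of closed rectifiable curves in $\C\setminus\sigma(A)$, with winding number $1$ about each unwanted eigenvalue and $0$ about each wanted one. We put
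\[
c_\Gamma=\frac1{2\pi}\int_\Gamma\|(z-A)^{-1}\|_2^{m+1}\,|dz| .
\]
\end{enumerate}
\end{nota}

\begin{teo}\label{teo contour}
With Notation \ref{nota2}, assume that $N$ is invertible. Let $t\geq1$, let $\Gamma$ be a separating contour, and let $p$ be a polynomial of degree at most $t$ with $p(\Lambda)$ invertible. Then, in every unitarily invariant norm,
\begin{equation}\label{eq contour}
\|\sin\Theta(\cX,\cE_t)\|\leq c_\Gamma\ \max_\Gamma|p|\ \|N^{-1}p(\Lambda)^{-1}\| .
\end{equation}
If $\dim\cV_t=r+td$, the same bound holds for $\|\sin\Theta(\cX,\cV_t)\|$.
\end{teo}
\begin{proof} See Section \ref{sec proofs}. \end{proof}

\begin{rem}\label{rem N}
If $m=0$, then $B=A$ and $Q$ is the spectral projection onto $\cX$, so \eqref{eq contour} is the usual contour bound for a block Krylov subspace. For $m>0$ the constants change, but the polynomial approximation problem is the same.

If $\cX^\perp$ is also invariant, for instance if $A$ is normal, then $X^*(z-B)^{-1}=(z-\Lambda)^{-1}X^*$ on $\cD^\perp$. Together with Proposition \ref{pro res} below, this gives
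\begin{equation}\label{N normal}
N=\Delta(\Lambda)\,X^*Y,\qquad \Delta(z)=\det\big(D^*(z-A_\perp)^{-1}D\big),
\end{equation}
where $D$ is an isometry with range $\cD$. The singular values of $X^*Y$ are the cosines of the initial angles. Thus $N$ is invertible exactly when this $m\times m$ determinant vanishes at no wanted eigenvalue.
\end{rem}

The next theorem verifies the hypotheses of Theorem \ref{teo contour} for a random initial subspace. Let $\ell$ be the degree of the minimal polynomial of $A_\perp$. It is at least the number of distinct unwanted eigenvalues.

\begin{teo}\label{teo generic}
Let $\cX$ be a simple invariant subspace of $A$, let $r\geq d$, and assume that $\ell\geq 2r-d$. Let $\cV=\ran V$, where the real and imaginary parts of the entries of $V\in\C^{n\times r}$ are independent standard normal variables.
\begin{enumerate}
\item Almost surely $\cX\cap\cV^\perp=\{0\}$, $m=2(r-d)$, $N$ is invertible, and
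\[
\dim\cV_t=r+td,\quad \cV_t=\cE_t\qquad\text{for all $t$ with }\ 2(r-d)+td\leq\ell .
\]
\item Fix a cyclic invariant subspace $\cJ$ of $A_\perp$ of dimension $2r-d$, and put $\cI=\cX\oplus\cJ$. There are constants $K$, depending only on $r$, and $C_0$, depending only on $\|A\|_2$ and the pair $(A|_\cI,\cX)$, with the following property. For $0<\delta<1$, with probability at least $1-\delta$,
\begin{equation}\label{eq random}
\sin\theta_d(\cX,\cE_t)\leq C_0\,(n/\delta)^K\,(1+c_\Gamma)^d\ \|p(\Lambda)^{-1}\|_2\ \max_\Gamma|p|
\end{equation}
simultaneously for all $t$, $\Gamma$ and $p$ as in Theorem \ref{teo contour}. On this event the bound holds for $\cV_t$ whenever $2(r-d)+td\leq\ell$.
\end{enumerate}
\end{teo}
\begin{proof} See Section \ref{sec proofs}. \end{proof}

For $\cI$ one can take the span of $\cX$ and eigenvectors for $2r-d$ distinct unwanted eigenvalues, if there are that many. Apart from $\|A\|_2$, the constant $C_0$ involves only a $2r\times2r$ part of $A$, and it does not depend on $n$. The proof gives $K=O(r^2d^2)$, which we do not claim to be optimal. If the unwanted eigenvalues are all distinct, the restriction on $t$ reads $2r+(t-1)d\leq n$. It then says only that $\cS_t$ has room to attain its maximal dimension.

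\subsection{Convergence from all nearby initial subspaces}\label{sec unif}

We now look for a bound with no exceptional initial subspaces near $\cX$. The relevant condition is
\begin{equation}\label{ext}
\sigma(\Lambda)\cap W(A_\perp)=\emptyset .
\end{equation}
Assume \eqref{ext}, and let $F$ run over all isometries with nonzero range contained in $\cX^\perp$. Since $\sigma(F^*AF)\subset W(A_\perp)$, the Sylvester equation
\begin{equation}\label{sylv}
\Lambda Z-Z\,(F^*AF)=X^*AF
\end{equation}
has a unique solution $Z_F$, which depends continuously on $F$. By compactness we may define
\[
\beta=\max_F\|Z_F\|_2\qquad\text{and}\qquad \omega(p)=\max_F\|p(F^*AF)\|_2\quad\text{for a polynomial }p .
\]

\begin{pro}\label{pro beta}
Assume \eqref{ext}. If $A$ is normal, then $\beta=0$. If $W(\Lambda)\cap W(A_\perp)=\emptyset$, then
\[
\beta\leq \frac{\|P_\cX AP_{\cX^\perp}\|_2}{\dist(W(\Lambda),W(A_\perp))}.
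\]
If $d=1$, $X=x$ and $\Lambda=\la$, then $\beta$ is the maximum of $|x^*Af|/|\la-f^*Af|$ over unit vectors $f\perp x$.
\end{pro}
\begin{proof} See Section \ref{app beta}. \end{proof}

\begin{teo}\label{teo unif}
With Notation \ref{nota1}, assume \eqref{ext} and $\eta:=\beta\tan\theta_d(\cX,\cV)<1$. Let $t\geq1$ and $1\leq i\leq d$.
\begin{enumerate}
\item For every polynomial $p$ of degree at most $t$ with $p(\Lambda)$ invertible,
\begin{equation}\label{eq unif}
\tan\theta_i(\cX,\cV_t)\leq\frac{1+\eta}{1-\eta}\ \omega(p)\,\|p(\Lambda)^{-1}\|_2\ \tan\theta_i(\cX,\cV).
\end{equation}
\item Let $\Omega$ and $\Phi$ be as in Section \ref{sec prelim}, with $W(A_\perp)\subset\Omega$ and $\Omega\cap\sigma(\Lambda)=\emptyset$. Put $\rho_*=\min_{\la\in\sigma(\Lambda)}|\Phi(\la)|>1$. If $\Lambda$ is diagonalized by a matrix of condition number $\kappa$, then, with $\rho=\rho_*$,
\begin{equation}\label{eq faber}
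\tan\theta_i(\cX,\cV_t)\leq3\kappa\ \frac{1+\eta}{1-\eta}\ \rho^{-t}\ \tan\theta_i(\cX,\cV).
\end{equation}
For arbitrary $\Lambda$, \eqref{eq faber} holds for each $1<\rho<\rho_*$, with $\kappa$ depending only on $\Lambda$, $\Omega$ and $\rho$.
\end{enumerate}
\end{teo}
\begin{proof} See Section \ref{sec proofs}. \end{proof}

\begin{rem}
For normal $A$ we have $\eta=0$, so every $\cV$ with $\cX\cap\cV^\perp=\{0\}$ is allowed. In the Hermitian setting of \eqref{old}, $\omega(p)$ is the maximum of $|p|$ on $[\la_n,\la_{d+1}]$. The choice $p(z)=(2z-\la_{d+1}-\la_n)^t$ in \eqref{eq unif} recovers \eqref{old}, angle by angle. If $\la_{d+1}>\la_n$ and the factor in \eqref{old} is written as $y^{-t}$, then the Chebyshev polynomial $T_t$, transferred to that interval, replaces it by $1/T_t(y)$. This is strictly smaller for $t\geq2$.
\end{rem}

We say that the iteration \emph{stalls} at $\cV$ if $\cX\not\subset\cV$ and $\cV_t=\cV$ for all $t$.

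\begin{teo}\label{teo stall}
Let $\cX$ be a simple invariant subspace of $A$ and let $d\leq r\leq n-2$.
\begin{enumerate}
\item If \eqref{ext} fails, there are subspaces $\cV$ of dimension $r$, with $\theta_d(\cX,\cV)$ arbitrarily small, at which the iteration stalls.
\item If \eqref{ext} holds, $d=1$ and $\beta>0$, the iteration stalls at some $\cV$ of dimension $r$ with $\beta\tan\theta_1(\cX,\cV)=1$.
\end{enumerate}
Consequently, \eqref{ext} holds if and only if $\Theta(\cX,\cV_t)\to0$ for every $r$-dimensional $\cV$ with $\theta_d(\cX,\cV)$ sufficiently small.
\end{teo}
\begin{proof} See Section \ref{sec proofs}. \end{proof}

\section{Proofs of the main results}\label{sec proofs}

Some technical statements are formulated where they are needed and proved in Section \ref{sec app}.

\pausa{\bf Proof of the result in Section \ref{sec struct}}.

\begin{proof}[Proof of Theorem \ref{teo struct}]
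Put $\cL_0=\cM_0$ and $\cL_t=\cK_{t-1}(B,\cY_1)$, so that $\cE_t=\cU\oplus\cL_t$ for $t\geq 0$. Since $B(\cM_0)\subset P_{\cD^\perp}(\cS_1)=\cY_1$, we have $B(\cL_{t-1})\subset\cL_t$ for all $t\geq1$. In particular $\cK_t(B,\cM_0)\subset\cL_t$.

If $\cL_t=\cL_{t-1}+\cT$, then $\cL_{t+1}=\cL_t+B(\cT)$. As $\dim\cL_1\leq\dim\cL_0+d$, induction gives $\dim\cE_t\leq\dim\cE_{t-1}+d$. We claim that
\begin{equation}\label{eq step}
\cE_{t-1}+A(\cE_{t-1})=\cD\oplus\cL_t .
\end{equation}
For $t=1$ this is the definition of $\cD$. For $t\geq2$ the left side equals $\cS_1+\cL_{t-1}+A(\cL_{t-1})$. This subspace contains $\cD$, and its projection onto $\cD^\perp$ is $\cY_1+\cL_{t-1}+B(\cL_{t-1})=\cL_t$. The claim follows.

Since $\cD\perp\cX$, the projection of $\cX$ onto $\cD\oplus\cL_t$ lies in $\cL_t\subset\cE_t$. Also $\cE_t\subset\cD\oplus\cL_t$, so the angles in item 1 agree. By \eqref{eq step}, a basis of $\cE_t$ modulo $\cE_{t-1}$ can be chosen of the form $Aw_1,\dots,Aw_k$, with $w_j\in\cE_{t-1}$ and $k\leq d$. Taking $\cW$ to be the span of the $w_j$ proves item 1.

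\pausa
Suppose that $\cV_{t-1}\subset\cE_{t-1}$, which is true for $t=1$. Then $\cD\subset\cS_t\subset\cD\oplus\cL_t$ by \eqref{eq step}. Hence $\cM_t\subset\cS_t\ominus\cD\subset\cL_t$, and $\cV_t\subset\cE_t$. If $\dim\cV_t=r+td$, equality follows from $\dim\cE_t\leq r+td$. In that case $\dim\cV_1=r+d$ as well, so $\dim\cY_1=2d$ and $m\leq 2r-2d$. This proves item 2.

\pausa
Let $t\geq0$ and $z\in\cS_t\ominus\cY_t$. Then $z\perp\cX$ by \eqref{proj}. For $j>t$ and $x\in\cX$ we have $z\in\cS_j$, and so $\langle z,P_{\cS_j}x\rangle=\langle z,x\rangle=0$. Thus $z\perp\cH$, which shows that
\[
P_\cH(\cS_t)=\cY_t .
\]
The case $t=0$ gives $\cU\perp\cH$, and therefore $\cV_t=\cU\oplus\cY_t$. Finally, $A(\cY_t)\subset\cS_{t+1}$ implies $A_\cH(\cY_t)\subset\cY_{t+1}$. By induction, $\cK_t(A_\cH,\cM_0)\subset\cY_t$.
\end{proof}

\pausa{\bf Proofs of the results in Section \ref{sec generic}}.
Write $R(z)=(z-A)^{-1}$, and let $D$ be an isometry with range $\cD$. The following proposition controls $H$ without any information on the eigenvalues of $B$.

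\begin{pro}\label{pro res}
With Notation \ref{nota2}, the following hold.
\begin{enumerate}
\item For $z\notin\sigma(A)$ and $g,y\in\cD^\perp$,
\begin{equation}\label{minor}
g^*H(z)\,y=\det\big([\,g\ \ D\,]^*R(z)\,[\,y\ \ D\,]\big).
\end{equation}
In particular, $\|H(z)\|_2\leq\|R(z)\|_2^{m+1}$.
\item $\Delta(z)=\det(D^*(z-A_\perp)^{-1}D)$, so $\Delta$ has no pole at a wanted eigenvalue.
\item For every polynomial $p$, the sum of the residues of $p(z)H(z)Y$ at the wanted eigenvalues is $Xp(\Lambda)N$.
\end{enumerate}
\end{pro}
\begin{proof} See Section \ref{app res}. \end{proof}

\begin{proof}[Proof of Theorem \ref{teo contour}]
Let $\phi$ be the polynomial part at infinity of the rational function $p\Delta$. Since $\Delta(z)\sim z^{-m}$, the degree of $\phi$ is at most $t$. As $z\to\infty$,
\[
p(z)H(z)-\phi(z)(z-B)^{-1}=\big(p(z)\Delta(z)-\phi(z)\big)(z-B)^{-1}=O(|z|^{-2}).
\]
Integration over large circles shows that $\phi(B)$ is the sum of all the finite residues of $pH$. The poles of $pH$ lie in $\sigma(A)$. Splitting them into wanted and unwanted eigenvalues and using Proposition \ref{pro res}, we get
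\begin{equation}\label{key}
\phi(B)Y=Xp(\Lambda)N+G,\qquad G=\frac1{2\pi i}\int_\Gamma p(z)H(z)Y\,dz,\qquad \|G\|_2\leq c_\Gamma\max_\Gamma|p| .
\end{equation}
The columns of $\phi(B)Y$ lie in $\cK_t(B,\cM_0)\subset\cE_t$. Therefore
\[
(1-P_{\cE_t})X=-(1-P_{\cE_t})\,G\,N^{-1}p(\Lambda)^{-1},
\]
and \eqref{eq contour} follows by comparing singular values. The last assertion follows from item 2 of Theorem \ref{teo struct}.
\end{proof}

For $V\in\C^{n\times r}$ and $t\geq1$, we call $V$ \emph{$t$-regular} for $A$ if the subspaces generated from $\cV=\ran V$ satisfy
\[
\dim\cS_t=2r+(t-1)d\qquad\text{and}\qquad\dim\cY_t=(t+1)d .
\]
These are the largest possible values, because $\cS_{j+1}=\cS_j+A(\cM_j)$ for $j\geq1$. So a $t$-regular $V$ is $j$-regular for $1\leq j\leq t$. It satisfies $\dim\cV=r$, $\cX\cap\cV^\perp=\{0\}$, $m=2(r-d)$ and, by item 3 of Theorem \ref{teo struct}, $\dim\cV_t=r+td$. Below, a polynomial in $V$ means a polynomial in the real and imaginary parts of its entries.

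\begin{pro}\label{pro poly}
Let $\cX$ be simple.
\begin{enumerate}
\item For each $t\geq1$ there is a polynomial $h_t$ in $V$ such that $V$ is $t$-regular if and only if $h_t(V)\neq0$.
\item There is a polynomial $f$ in $V$ such that, for every $1$-regular $V$,
\[
|f(V)|=b(V)\,|\det N|,\qquad 0<b(V)\leq c\,\|V\|_2^k,\qquad f(sV)=s^kf(V)\quad(s>0).
\]
Here $k=O(r^2d^2)$ depends only on $r$ and $d$, and $c$ only on $r$, $d$ and $\|A\|_2$.
\item If $V$ is $1$-regular and its columns lie in an invariant subspace $\cI\supset\cX$, then $f(V)$ is the same for $A$ and for $A|_\cI$.
\end{enumerate}
Moreover, $h_t(V)$ and $f(V)$ depend continuously on the block $P_\cX AP_{\cX^\perp}$ of $A$.
\end{pro}

\begin{pro}\label{pro exist}
If $\cX$ is simple, $t\geq1$ and $2(r-d)+td\leq\ell$, then there is a $t$-regular $V$ for which $N$ is invertible.
\end{pro}
\begin{proof}[Proofs] See Section \ref{app gen}. \end{proof}

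\begin{proof}[Proof of Theorem \ref{teo generic}]
By Proposition \ref{pro exist}, the polynomials $f$ and $h_t$ are nonzero for every $t\geq1$ with $2(r-d)+td\leq\ell$, which includes $t=1$. Their zero sets have measure zero. Together with Theorem \ref{teo struct}, this proves item 1.

\pausa
For item 2 we use the inequality of Carbery and Wright \cite[Theorem 8]{CW}. It provides an absolute constant $C_1$ such that every nonzero real polynomial $g$ of degree at most $j$ in independent standard normal variables satisfies
\[
\mathbb P\big(|g|\leq\eps\,(\mathbb E\,g^2)^{1/2}\big)\leq C_1\,j\,\eps^{1/j}\qquad(\eps>0).
\]
Take $g=|f|^2$. The $1$-regular matrices are dense, so $g$ is homogeneous of degree $2k$.

By unitary invariance we may assume that $\cI$ is spanned by the first $2r$ coordinate vectors. Set the other rows of $V$ to zero. By item 3 of Proposition \ref{pro poly}, and Proposition \ref{pro exist} applied to $A|_\cI$ with $t=1$, this turns $g$ into a nonzero polynomial determined by $(A|_\cI,\cX)$. Hence some monomial $\xi^\alpha$ of $g$ has a coefficient of modulus $c_0>0$ depending only on that pair. Since $|\alpha|=\deg g$, this is also the coefficient of the monic Hermite polynomial of index $\alpha$ in the orthogonal expansion of $g$. That Hermite polynomial has norm $\sqrt{\alpha!}\geq1$, so $(\mathbb E\,g^2)^{1/2}\geq c_0$.

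It follows that $|f(V)|\geq c_0^{1/2}\,(\delta/(4C_1k))^k$ with probability at least $1-\delta/2$. By Markov's inequality for the squared Frobenius norm, $\|V\|_2^2\leq4nr/\delta$ with probability at least $1-\delta/2$. When both events and those of item 1 occur, Proposition \ref{pro poly} gives
\[
|\det N|^{-1}\leq C_0\,(n/\delta)^{3k/2},
\]
with $C_0$ as in the statement.

Finally, take $p=1$ in \eqref{key}. Then $\phi$ is $0$ or $1$, so $\|N\|_2\leq1+c_\Gamma$. Thus $\|N^{-1}\|_2\leq(1+c_\Gamma)^{d-1}|\det N|^{-1}$, and \eqref{eq random} follows from \eqref{eq contour}.
\end{proof}

\pausa{\bf Proofs of the results in Section \ref{sec unif}}.

\begin{proof}[Proof of Theorem \ref{teo unif}]
Put $\eps=\omega(p)\|p(\Lambda)^{-1}\|_2$. The angles do not increase with $t$, so we may assume that $\eps<(1-\eta)/(1+\eta)$. Let $\cH$ be as in Theorem \ref{teo struct}. If $\cH=\cX$, then $\cX=\cM_0\subset\cV$ and there is nothing to prove. Otherwise let $F$ be an isometry with range $\cH\ominus\cX$, and put $C=F^*AF$ and $Z=Z_F$. In the basis $[X\ \ F]$ of $\cH$, equation \eqref{sylv} says that
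\[
A_\cH=\begin{bmatrix}I&-Z\\0&I\end{bmatrix}\begin{bmatrix}\Lambda&0\\0&C\end{bmatrix}\begin{bmatrix}I&Z\\0&I\end{bmatrix}.
\]
In the same basis $\cM_0=\ran\left[\begin{smallmatrix}I\\E\end{smallmatrix}\right]$, where the $d$ singular values $s_j(E)$ are the tangents of the initial angles. In particular $\|Z\|_2\|E\|_2\leq\eta<1$. Then
\[
p(A_\cH)\begin{bmatrix}I\\E\end{bmatrix}(I+ZE)^{-1}p(\Lambda)^{-1}=\begin{bmatrix}I-ZE_1\\E_1\end{bmatrix},\qquad E_1=p(C)E(I+ZE)^{-1}p(\Lambda)^{-1}.
\]
We have $s_j(E_1)\leq\eps\,s_j(E)/(1-\eta)$, and hence $\|ZE_1\|_2\leq\eps\eta/(1-\eta)\leq\eta/(1+\eta)$. So $I-ZE_1$ has an inverse of norm at most $1+\eta$, and $E_2=E_1(I-ZE_1)^{-1}$ satisfies
\[
s_j(E_2)\leq\frac{1+\eta}{1-\eta}\,\eps\,s_j(E).
\]
By item 3 of Theorem \ref{teo struct}, $\ran(X+FE_2)=p(A_\cH)(\cM_0)\subset\cV_t$. This proves \eqref{eq unif}.

\pausa
For item 2 take $p=F_t$. By \eqref{faber}, $\omega(F_t)\leq2$, and $|F_t(z)|\geq\rho^t-1$ wherever $|\Phi(z)|\geq\rho$. In the diagonalizable case this gives
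\[
\|F_t(\Lambda)^{-1}\|_2\leq\frac{\kappa}{\rho^t-1}.
\]
In the general case, surround the wanted eigenvalues by disjoint closed discs outside $\Omega$ on which $|\Phi|\geq\rho$. Cauchy's formula gives the same estimate with $\kappa=\frac1{2\pi}\int\|(z-\Lambda)^{-1}\|_2|dz|\geq1$, the integral being taken over the boundary circles.

Put $c=2\kappa(1+\eta)/(1-\eta)\geq2$. By \eqref{eq unif} and monotonicity, each tangent is multiplied by at most
\[
\min\Big\{1,\frac{c}{\rho^t-1}\Big\}\leq\frac{c+1}{\rho^t}\leq\frac{3c}{2\rho^t}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{teo stall}]
Let $\la\in\sigma(\Lambda)$, and let $y\in\cX$ be a unit vector with $y^*Ax=\la\,y^*x$ for all $x\in\cX$. Suppose that a unit vector $f\in\cX^\perp$ and a scalar $c\neq0$ satisfy
\begin{equation}\label{eq stall}
f^*Af-\la=c\,y^*Af .
\end{equation}
We claim that the iteration stalls at some $r$-dimensional $\cV$ with $\tan\theta_d(\cX,\cV)=|c|$.

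Put $\cM=\{x+c(y^*x)f:\ x\in\cX\}$ and $h=f-\bar c\,y$. Then $\cM\oplus\C h=\cX\oplus\C f$. For $x\in\cX$,
\[
h^*A\big(x+c(y^*x)f\big)=c\,(y^*x)\,\big(-\la+f^*Af-c\,y^*Af\big)=0 .
\]
Thus $\cM\subset\{h,A^*h\}^\perp$. As $r\leq n-2$, there is an $r$-dimensional $\cV$ between these two subspaces. Then $h\perp\cS_1$, so $P_{\cS_1}x=P_\cV x=P_\cM x$ for every $x\in\cX$. It follows that $\cV_1=\cV$ and $\tan\theta_d(\cX,\cV)=|c|$, as claimed.

\pausa
Suppose that \eqref{ext} fails. Choose $\la\in\sigma(\Lambda)$ and a unit vector $f_0\in\cX^\perp$ with $f_0^*Af_0=\la$. If $y^*Af_0=0$, then \eqref{eq stall} holds with $f=f_0$ and every $c$. Otherwise, note that $A_\perp\neq\la I$ because $\cX$ is simple. Hence the polynomial $f\mapsto f^*(A-\la)f$ vanishes on no nonempty open subset of $\cX^\perp$. So there are unit vectors $f\to f_0$ for which $c=(f^*Af-\la)/(y^*Af)$ is nonzero and tends to $0$. This proves item 1.

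For item 2, take the maximizing vector $f$ in Proposition \ref{pro beta}. Then \eqref{eq stall} has a solution with $|c|=1/\beta$. The final equivalence follows from item 1 and Theorem \ref{teo unif}, with $\Omega$ a small closed neighbourhood of $W(A_\perp)$.
\end{proof}

\section{Examples}\label{sec exa}

\begin{exa}[Interior eigenvalues of a Hermitian matrix]
Let $A$ be Hermitian, let $0\leq a<b<1$, and assume that
\[
\sigma(\Lambda)\subset[-a,a],\qquad\sigma(A_\perp)\subset\Sigma:=[-1,-b]\cup[b,1].
\]
If there are unwanted eigenvalues of both signs, then \eqref{ext} fails. For $r\leq n-2$, Theorem \ref{teo stall} therefore rules out any decaying bound of the form \eqref{old}. Suppose, however, that $k\geq1$, that $\dim\cV_{2k}=r+2kd$ and that $\nu:=\min_{\la\in\sigma(\Lambda)}|\Delta(\la)|>0$. By Theorem \ref{teo generic}, this holds for almost every $\cV$ when $2(r-d)+2kd\leq\ell$. Then
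\begin{equation}\label{interior}
\sin\theta_d(\cX,\cV_{2k})\leq\frac{2}{\nu\cos\theta_d(\cX,\cV)}\,\Big(\frac{12k^2}{(b-a)(1-b^2)}\Big)^{m+1}\,T_k\Big(1+2\,\frac{b^2-a^2}{1-b^2}\Big)^{-1}.
\end{equation}

To see this, put $y(z)=(1+b^2-2z^2)/(1-b^2)$, which maps $\Sigma$ onto $[-1,1]$, and let $p=T_k\circ y$. Let $\Gamma$ be the boundary of the $\eps$-neighbourhood of $\Sigma$, where $\eps=(b-a)(1-b^2)/(12k^2)$. Its length is less than $2\pi$ and its distance to $\sigma(A)$ is at least $\eps$, so $c_\Gamma\leq\eps^{-m-1}$.

For $z\in\Gamma$, the point $y(z)$ is within $6\eps/(1-b^2)\leq1/(2k^2)$ of $[-1,1]$. Taylor's formula and the classical inequalities $|T_k^{(j)}|\leq T_k^{(j)}(1)$ on $[-1,1]$ give
\[
|p(z)|\leq T_k\big(1+1/(2k^2)\big)\leq T_k(\cosh(1/k))=\cosh1<2 .
\]
Also $\|p(\Lambda)^{-1}\|_2\leq1/T_k(y(a))$, and $\|N^{-1}\|_2\leq(\nu\cos\theta_d(\cX,\cV))^{-1}$ by \eqref{N normal}. Now \eqref{interior} follows from Theorem \ref{teo contour}.

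For $a=0$, the last factor in \eqref{interior} is at most $2\big((1-b)/(1+b)\big)^k$. This is the familiar rate of Krylov methods on two symmetric intervals.
\end{exa}

\begin{exa}[The rate in \eqref{eq faber} cannot be improved]
Fix $\Omega$, a point $\la\notin\Omega$, and numbers $t\geq1$ and $\tau>0$. Put $\rho=|\Phi(\la)|$. We use the standard duality argument for worst-case Krylov convergence (compare \cite{GG}).

The maximum principle for $p/\Phi^t$ gives $|p(\la)|\leq\rho^t\max_\Omega|p|$ when $\deg p\leq t$. The dual unit ball of this finite-dimensional normed space is the convex hull of the unimodular multiples of point evaluations. Hence there are $z_1,\dots,z_s\in\Omega$ and $w_1,\dots,w_s\in\C$ such that
\[
p(\la)=\sum_jw_j\,p(z_j)\quad(\deg p\leq t),\qquad L:=\sum_j|w_j|\leq\rho^t .
\]
Let $A=\diag(\la,z_1,\dots,z_s)$ and $\cX=\C e_1$. Let $\cV$ be spanned by
\[
v=\big(1,\ \tau\sqrt{|w_1|/L},\ \dots,\ \tau\sqrt{|w_s|/L}\,\big)^T,
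\]
so that $\tan\theta_1(\cX,\cV)=\tau$. By the Cauchy--Schwarz inequality, $|p(\la)|^2\leq L\sum_j|w_j||p(z_j)|^2$. Thus the angle between $e_1$ and any nonzero $p(A)v$ has tangent at least $\tau/L$. Since $\cV_t\subset\cK_t(A,\cV)$,
\[
\tan\theta_1(\cX,\cV_t)\geq\rho^{-t}\tan\theta_1(\cX,\cV).
\]
Here $d=r=1$, $\eta=0$ and $\kappa=1$, so \eqref{eq faber} is attained up to the factor $3$.
\end{exa}

\section{Appendix: some technical results}\label{sec app}

\subsection{The resolvent of a compression}\label{app res}

\begin{proof}[Proof of Proposition \ref{pro res}]
Write $R(z)$ in blocks $R_{ij}$ with respect to $\cD^\perp\oplus\cD$. For large $|z|$, block inversion and Jacobi's identity give
\[
(z-B)^{-1}=R_{11}-R_{12}R_{22}^{-1}R_{21},\qquad\det R_{22}=\Delta(z).
\]
By Schur's determinant formula, the right side of \eqref{minor} equals $\det R_{22}\cdot g^*(z-B)^{-1}y$. This proves \eqref{minor} for large $|z|$, and both sides are rational in $z$. If $g$ and $y$ are unit vectors, then $[g\ \ D]$ and $[y\ \ D]$ are isometries. The determinant has order $m+1$, so its modulus is at most $\|R(z)\|_2^{m+1}$.

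\pausa
Let $C$ be the compression of $A$ to $\cD^\perp\ominus\cX$. Both $A$ and $B$ are block upper triangular with first diagonal block $\Lambda$. Hence $\Delta(z)=\det(z-C)/\det(z-A_\perp)$, and item 2 is Jacobi's identity for $z-A_\perp$.

\pausa
The triangular form also gives
\[
P_{\cX^\perp}H(z)=\frac{\adj(z-C)}{\det(z-A_\perp)}\,P_{\cX^\perp}\qquad\text{on }\cD^\perp .
\]
This function has no pole in $\sigma(\Lambda)$, so $\ran Q\subset\cX$ and $QY=XN$. Next, $(p(z)-p(B))H(z)$ is $\Delta(z)$ times a polynomial in $z$, so it has no pole in $\sigma(\Lambda)$ either. The sum of residues in item 3 is therefore $p(B)QY=p(B)XN=Xp(\Lambda)N$.
\end{proof}

\subsection{Regular initial subspaces}\label{app gen}

For a matrix $S$ put $\pi(S)=S\adj(S^*S)S^*$. This is a polynomial in $S$ and its conjugate, and $\pi(S)=\det(S^*S)P_{\ran S}$. In particular, $\pi(S)=0$ unless $S$ is injective.

\begin{proof}[Proof of Proposition \ref{pro poly}]
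Define the polynomial matrices
\[
M_0=\pi(V)X,\qquad S_1=[V\ \ AV],\qquad M_j=\pi(S_j)X,\qquad S_{j+1}=[S_j\ \ AM_j]\quad(j\geq1).
\]
As long as $S_1,\dots,S_j$ are injective, we have $\ran M_j=\cM_j$ and $\ran S_{j+1}=\cS_{j+1}$. If $S_j$ is the first that is not injective, then $M_j=0$ and $\dim\cS_j<2r+(j-1)d$. Thus $V$ is $t$-regular exactly when $[M_0\ \cdots\ M_t]$ is injective. We take $h_t$ to be the Gram determinant of this matrix.

\pausa
Put $m=2(r-d)$ and $q=\det(S_1^*S_1)\,h_1$. The matrices $M_0$ and $M_1$ are homogeneous in $V$ of degrees $2r$ and $4r$, so $q$ is homogeneous of degree $4r+12rd$. For $1$-regular $V$ we have $q>0$, and $P_\cD=P_{\cS_1}-P_{\cY_1}$ gives
\[
qP_\cD=h_1\,\pi(S_1)-\det(S_1^*S_1)\,\pi([M_0\ \ M_1])=:\widehat P ,
\]
where $\widehat P$ is a polynomial in $V$.

Let $e_{m+1}(T)$ be the sum of the principal minors of order $m+1$ of $T$. By the Cauchy--Binet formula, the right side of \eqref{minor} equals $e_{m+1}(R(z)(yg^*+P_\cD))$. Let $g$ run over the columns of $X$ and $y$ over those of $M_0$. The entries of $q^{m+1}X^*QM_0$ are then
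\[
\frac1{2\pi i}\oint e_{m+1}\big(R(z)(q\,yg^*+\widehat P)\big)\,dz ,
\]
the integral being taken over small circles about the wanted eigenvalues. These expressions are polynomials in $V$. Let $f$ be the determinant of the $d\times d$ matrix that they form.

For $1$-regular $V$ we have $M_0=YY^*M_0$, so
\[
f=q^{(m+1)d}\,\det(Y^*M_0)\,\det N .
\]
Put $b=q^{(m+1)d}|\det(Y^*M_0)|>0$ and $k=d\,((m+1)(4r+12rd)+2r)$. Scaling $V$ does not change $Q$, so $f(sV)=s^kf(V)$. The bound $b\leq c\|V\|_2^k$ follows from Hadamard's inequality and $\|S_1\|_2\leq(1+\|A\|_2)\|V\|_2$.

\pausa
In the situation of item 3, the columns of $X$, $M_0$ and $D$ lie in $\cI$. So $q$, $M_0$ and the minors \eqref{minor} used above involve only $A|_\cI$. Finally, changing $P_\cX AP_{\cX^\perp}$ does not change $\sigma(A)$, and the formulas above show the asserted continuity.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pro exist}]
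Let $\cJ$ be a cyclic invariant subspace of $A_\perp$ of dimension $2(r-d)+td$. Then $\cX\oplus\cJ$ is $A$-invariant, and by Proposition \ref{pro poly} we may restrict $A$ to it. We thus assume that $A_\perp$ is cyclic, on a space of dimension $2(r-d)+td$.

\pausa\emph{Step 1: the block diagonal matrix $A_0=\Lambda\oplus A_\perp$.}
Choose an $A_\perp$-invariant subspace $\cD_0$ of dimension $2(r-d)$, with cyclic vector $v$. Let $\cU$ be the span of the vectors $A_\perp^{2j}v$ with $0\leq j<r-d$, so that $\cU+A_0(\cU)=\cD_0$. If $r=d$, both subspaces are zero. Let $C$ be the compression of $A_\perp$ to $\cF=\cX^\perp\ominus\cD_0$, which has dimension $td$. As a quotient of $A_\perp$, it is cyclic and has no eigenvalue in common with $\Lambda$. The compression of $A_0$ to $\cD_0^\perp$ is $B_0=\Lambda\oplus C$.

For a linear map $E:\C^d\to\cF$ put
\[
K_j=[\,X+E\ \ \ B_0(X+E)\ \ \cdots\ \ B_0^j(X+E)\,],\qquad\cK_j=\ran K_j .
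\]
We claim that some $E$ satisfies
\begin{equation}\label{star}
[\,K_{j-1}\ \ \ \pi(K_j)X\,]\ \text{ is injective}
\end{equation}
for all $1\leq j\leq t$. Each of these conditions is the nonvanishing of a polynomial in $E$, so it suffices to satisfy them one at a time.

Fix $j$, and let $\cF_j$ be a $C$-invariant subspace of dimension $jd$, with cyclic vector $w$. Consider maps $E$ with range in $\cF_j$. The equality $\cK_{j-1}(C,\ran E)=\cF_j$ holds for $E=[w\ \ C^jw\ \cdots\ C^{(d-1)j}w]$, and hence for almost every such $E$. The map $E\mapsto E'=CE-E\Lambda$ is a linear bijection of this space of maps. So we can choose $E$ such that the equality holds for both $E$ and $E'$. Since $B_0(X+E)=(X+E)\Lambda+E'$, we obtain
\[
\cK_j=\cK_0+\cK_{j-1}(C,\ran E')=\cX\oplus\cF_j,\qquad \cK_{j-1}+\cX=\cX\oplus\cK_{j-1}(C,\ran E)=\cX\oplus\cF_j .
\]
By the first identity, $\pi(K_j)X$ is a positive multiple of $X$. By the second, the $(j+1)d$ columns in \eqref{star} span a space of dimension $(j+1)d$. This proves the claim.

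For such an $E$ we have $\dim\cK_j=(j+1)d$ and $\cK_j=\cK_{j-1}+P_{\cK_j}(\cX)$ for $1\leq j\leq t$. Let $V\in\C^{n\times r}$ have range $\cU\oplus\cK_0$, and run \eqref{algo} for $A_0$. By induction,
\[
\cS_j=\cD_0\oplus\cK_j,\qquad\cY_j=\cK_j,\qquad\cV_j=\cU\oplus\cK_j\qquad(1\leq j\leq t).
\]
So $V$ is $t$-regular for $A_0$, and $\cD=\cD_0$. As $\cD_0$ is invariant, $\Delta(z)=1/\det(z-A_\perp|_{\cD_0})$. By \eqref{N normal}, $N$ is invertible.

\pausa\emph{Step 2: the matrix $A$.}
For $\eps>0$ put $J=P_\cX+\eps P_{\cX^\perp}$ and
\[
A_\eps=J^{-1}AJ=A_0+\eps\,P_\cX AP_{\cX^\perp}.
\]
By the continuity in Proposition \ref{pro poly}, for small $\eps$ the matrix $V$ of Step 1 is $t$-regular for $A_\eps$, and the corresponding $N$ is invertible. We show that $JV$ has the same properties for $A$.

For every subspace $\cS$ we have $J(\cS)\cap\cX^\perp=\cS\cap\cX^\perp$. Also $\langle Js,u\rangle=\eps\langle s,u\rangle$ for $u\in\cX^\perp$. Hence \eqref{proj} gives
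\[
P_{J(\cS)}(\cX)=J(P_\cS(\cX)).
\]
Since $AJ=JA_\eps$, the subspaces $\cS_j$ and $\cY_j$ of $(A,JV)$ are the images under $J$ of those of $(A_\eps,V)$. Thus $JV$ is $t$-regular for $A$.

By \eqref{eq D}, the subspace $\cD$ is the same for both pairs, and $P_\cD$ commutes with $J$. Therefore $B$, $Q$ and $\cM_0$ are replaced by $JBJ^{-1}$, $JQJ^{-1}$ and $J(\cM_0)$. Invertibility of $N$ means that $Q(\cM_0)=\cX$, and this property is preserved.
\end{proof}

\subsection{The constant $\beta$}\label{app beta}

\begin{proof}[Proof of Proposition \ref{pro beta}]
If $A$ is normal, then $\cX^\perp$ is invariant, so $X^*AF=0$ and $Z_F=0$.

In general put $C=F^*AF$ and $Z=Z_F$. Take unit vectors $u,v$ with $Zv=\|Z\|_2u$ and $Z^*u=\|Z\|_2v$. By \eqref{sylv},
\[
u^*X^*AFv=\|Z\|_2\,(u^*\Lambda u-v^*Cv),
\]
which proves the second assertion.

Finally let $d=1$, and let $\beta_1$ be the maximum in the statement. We have $Z_F=x^*AF(\la-C)^{-1}$. Isometries with one column show that $\beta\geq\beta_1$. For the converse, let $e$ be a unit vector, and put $g=(\la-C)^{-1}e$ and $f=Fg/\|g\|$. Then
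\[
|Z_Fe|=\|g\|\,|x^*Af|\leq\beta_1\|g\|\,|\la-f^*Af|=\beta_1\frac{|g^*e|}{\|g\|}\leq\beta_1 . \qedhere
\]
\end{proof}

\end{document}
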